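# Quick kernel estimation of densities and conditional quantile functions with the least order of memory

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Cheng, Chu and Lin showed that marginal densities, conditional densities and conditional quantiles can be estimated from a fine histogram with the asymptotic bias and variance of the ordinary kernel estimators. We determine how much memory is needed to reproduce the ordinary estimators. We consider smooth densities bounded away from zero on a compact region, and quantile levels bounded away from 0 and 1. Take n observations, q covariates, a second-order kernel and a bandwidth of optimal order. A one-pass procedure can reproduce the kernel estimator of the conditional quantile function, in integrated mean square and uniformly over a class of twice differentiable densities, if and only if its number of bits is of larger order than $n^{4/15}$ for $q=1$, and than $n^{q/(q+4)}\log n$ for $q\ge2$. This improves on histograms by a power of n. We also find the thresholds for marginal and conditional densities and for kernels of higher order.

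KEY WORDS: binning; conditional quantile estimation; memory lower bound; sparse grid

## 1. INTRODUCTION

Marginal densities, conditional densities and conditional quantiles are the usual means of looking at a multivariate distribution. When a data set is too large to keep, they must be computed from a summary formed while the records go by. The summary should be small, it should cost no accuracy, and it should answer questions about points and quantile levels chosen afterwards.

Cheng, Chu and Lin [1] take as summary a histogram of bin width $b$, and smooth it with a kernel of bandwidth $h$. Their Theorem 4.1 gives the asymptotic bias and variance of all three estimators when $b=o(h^2)$. For quantiles given $q$ covariates, this requires more than $h^{-2(q+1)}$ cells. The expansions of Hall and Wand [2] and Holmström [3] show that $b=o(h)$ is enough for density estimation with smooth kernels. A histogram of that resolution still has more than $h^{-q-1}$ cells.

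We show that, with a second-order kernel, the bias and variance formulas of [1] for quantiles need only slightly more than $h^{-4/3}$ counters if $q=1$, $h^{-2}\log n$ if $q=2$, and $h^{-q}$ if $q\ge3$. We then count bits. For bandwidths of optimal order, we give a necessary and sufficient condition on the memory with which a one-pass procedure can reproduce each of the three ordinary estimators. For $q\ge2$, a whole interval of quantile levels costs the same order of memory as the density of the covariates alone. For $q=1$ it costs polynomially more.

Zhang and Simon [4] and Quan and Lin [5] give memory lower bounds of metric entropy order for nonparametric regression, and Zhu and Lafferty [6] study the cost of storing a finished estimate. The additional logarithmic cost of maintaining sums in a stream was found by Braverman, Garg and Woodruff [7]. Wu, Wang and Deng [8] bound the Fisher information that a finite memory retains about a Gaussian mean. Our Lemma 5.5 is a version of these last two results, and we claim no novelty for its method.

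Section 2 describes the ordinary estimators and the summary, and Section 3 the estimators built from it. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

## 2. QUICK DENSITY ESTIMATION

Let $X_i=(X_{i,1},\dots,X_{i,d})$, $i=1,\dots,n$, be independent with density $f$, and let $f_s$ be the density of the first $s$ coordinates. We treat three targets $\theta$, each with an effective dimension $s$.

- (I) The marginal density $f_q$, with $s=q\le d$.
- (II) The conditional density $f_{q+k}/f_q$, with $s=q+k\le d$.
- (III) The conditional $p$th quantile $\zeta_p(x)$ of $Y_i=X_{i,q+1}$ given that the first $q$ coordinates equal $x$, with $s=q<d$.

Write $U_i=(X_{i,1},\dots,X_{i,s})$. After a change of location and scale, $x$ ranges over $D=[1/4,3/4]^s$. In (III), $p$ ranges over $[p_0,1-p_0]$ for a fixed $p_0\in(0,1/2)$, and $\theta$ is a function of $(x,p)$. We put
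$$g=f_{q+1},\qquad H(u,y)=\int_{-\infty}^y g(u,t)\,dt .$$
The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function over its domain. An integer $\nu\ge2$ gives the degree of smoothness; the case in [1] is $\nu=2$.

### 2.1. The ordinary kernel estimators

In any dimension, set $K_x(u)=\prod_a h^{-1}K\{(x_a-u_a)/h\}$. For scalar $y$, set $\bar K_y(t)=\int K_y(y')1(t\le y')\,dy'$. Define
$$\hat f_{\rm ORD,s}(x)=n^{-1}\sum_iK_x(U_i),\qquad 
\hat G_{\rm ORD}(y)=n^{-1}\sum_iK_x(U_i)\{\bar K_y(Y_i)-p\}.$$
The estimator $\hat\theta_{\rm ORD}$ is $\hat f_{\rm ORD,q}$ in (I), the ratio $\hat f_{\rm ORD,q+k}/\hat f_{\rm ORD,q}$ in (II), and the smallest zero of $\hat G_{\rm ORD}$ in $[h,1-h]$ in (III). Throughout, ratios are truncated to $[-n,n]$, and an undefined estimate is set to 0.

### 2.2. Multilevel pseudo-data

Let $P_l$ be the orthogonal projection of $L^2([0,1]^s)$ onto the functions that are polynomials of degree at most $\nu$ on each dyadic cube of side $2^{-l}$. Put $\Delta_0=P_0$ and $\Delta_l=P_l-P_{l-1}$.

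The range of $\Delta_l$ has an orthonormal basis of order $2^{ls}$ functions $\phi$, each bounded by $C2^{ls/2}$, as in Alpert [9]. For $l\ge1$, each is supported on a dyadic cube of side $2^{1-l}$ and is orthogonal to polynomials of degree $\nu$. Each cube carries boundedly many of them. For the response, we write $\Gamma_j$ for the one-dimensional version of $\Delta_j$, and $\psi$ for its basis functions. All basis functions are extended by zero.

Choose a finest width $b=2^{-J}$, and put $L=h/b$. For density estimation we store the $O(b^{-s})$ sums $\sum_i\phi(U_i)$ with level $l\le J$. For quantiles we store, in addition,
$$\hat c_{\phi\psi}=n^{-1}\sum_i\phi(U_i)\psi(Y_i)$$
for the pairs whose levels belong to
$$\Lambda_J=\{(l,j):\ j+\nu\max(l,j)\le\nu J\}.\tag{1}$$
Equivalently, $j\le j^*=\lfloor \nu J/(\nu+1)\rfloor$ and $l\le l_j=J-\lceil j/\nu\rceil$. Thus finer detail in the response is recorded on coarser covariate cells. The pseudo-data are $\hat g(u,t)=\sum\hat c_{\phi\psi}\phi(u)\psi(t)$.

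Response level $j$ has $m_j\asymp2^{j+ql_j}\asymp b^{-q}2^{j(1-q/\nu)}$ counters. Their total is
$$m\asymp\begin{cases}b^{-q},&q>\nu,\\ b^{-q}\log(1/b),&q=\nu,\\ b^{-\nu(q+1)/(\nu+1)},&q<\nu.\end{cases}\tag{2}$$
One observation changes $O(J^2)$ of them.

Several earlier methods are related. Binning rules more accurate than counting are studied by Fan and Marron [10] and Pawlak and Stadtmüller [11], and our summary for densities is of this familiar kind. Langrené and Warin [12] compute kernel sums exactly on a full grid. The set (1) is a sparse grid [13], of a type that mixes isotropic and directional smoothness [14], and sparse grids have been used for density estimation [15]. What we add is a choice of grid that preserves both the bias and the random fluctuation of the kernel quantile estimator, with the least possible order of memory.

## 3. QUICK MARGINAL AND CONDITIONAL ESTIMATORS

As in [1], the second stage smooths the pseudo-data. Set
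$$\hat f_{\rm MUL,s}(x)=n^{-1}\sum_i(P_JK_x)(U_i),$$
$$\hat G_{\rm MUL}(y)=n^{-1}\sum_i(P_JK_x)(U_i)\{1(Y_i<0)-p\}+\iint K_x(u)\bar K_y(t)\hat g(u,t)\,du\,dt.\tag{3}$$
The first term in (3) needs the $O(b^{-q})$ further sums $\sum_i\phi(U_i)1(Y_i<0)$. No counter depends on $x$ or $p$. The multilevel estimator $\hat\theta_{\rm MUL}$ is obtained from these functions as in Section 2.1.

Counters of $O(\log n)$ bits will prove optimal except in (III) with $q\le\nu$. There we save a logarithmic factor by a compact version, which makes two changes to the $\hat c_{\phi\psi}$.

1. Put $r_j=\lceil\min\{L^{-1}2^{j(1-1/(2\nu))},\log n\}\rceil$. Divide the functions $\psi$ of level $j$ into $r_j$ groups of nearly equal size. Assign to the groups consecutive disjoint segments of the stream, each of length $\lfloor n/r_j\rfloor$. Compute $\hat c_{\phi\psi}$ as the average over the segment $I_\psi$ assigned to $\psi$.
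2. Put $\eta=b^\nu/\sqrt m$. When a segment ends, round each of its coefficients to one of the two neighbouring multiples of $2^j\eta$, independently and without bias. Append the resulting integers to an archive, in a predetermined order, and release the counters. An integer $z$ is written in a prefix code of length at most $2\log_2(1+|z|)+C$.

Using these coefficients in (3) gives $\hat G_{\rm CMP}$ and $\hat\theta_{\rm CMP}$.

## 4. ASYMPTOTIC PROPERTIES

Fix $A>1/p_0$ and $\delta>0$, and put $N=nh^s$. We use the following assumptions.

(A1) The densities $f_q$, $f_s$ and, in (III), $g$ are at least $1/A$ on their unit cubes. There they have continuous partial derivatives of orders $0,\dots,\nu$ bounded by $A$. In (III), the same derivative conditions hold for $H(\cdot,0)$, and $\zeta_p(x)\in[1/A,1-1/A]$ for all $(x,p)$ considered. The class of such $f$ is denoted by $\mathcal F$.

(A2) The kernel $K$ is symmetric, Lipschitz on $[-1,1]$ and zero elsewhere. It has integral 1, and $\int z^aK(z)\,dz=0$ for $1\le a<\nu$.

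(A3) The bandwidth satisfies $h\le n^{-\delta}$ and $N\ge n^\delta$.

(A4) The ratio $L=h/b$ satisfies $1\le L\le\log n$.

Set $\kappa_S=\int K^2$, $\kappa_\nu=\int z^\nu K(z)\,dz$ and $\mathcal Bw=(\kappa_\nu/\nu!)\sum_a\partial_a^\nu w$, where the sum runs over all arguments of $w$. With $\zeta=\zeta_p(x)$, define
$$\begin{aligned}
&\text{(I)}&B&=\mathcal Bf_q,&v&=f_q,\\
&\text{(II)}&B&=\frac{\mathcal Bf_{q+k}}{f_q}-\frac{f_{q+k}\,\mathcal Bf_q}{f_q^2},&v&=\frac{f_{q+k}}{f_q^2},\\
&\text{(III)}&B&=\frac{p\,\mathcal Bf_q(x)-\mathcal BH(x,\zeta)}{g(x,\zeta)},\qquad&v&=\frac{p(1-p)f_q(x)}{g(x,\zeta)^2}.
\end{aligned}$$

**Theorem 4.1**

Assume (A1)–(A4), and let $L\to\infty$, however slowly. In (III), assume also that the $\nu$th derivatives of $g$ are Hölder continuous with some positive exponent. Then, at each $x$ and $p$, there are non-random numbers $\theta_n$ such that
$$\theta_n-\theta=h^\nu B+o(h^\nu),\qquad \sqrt N(\hat\theta_{\rm MUL}-\theta_n)\to \mathcal N(0,\kappa_S^sv),\tag{4}$$
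in distribution and with convergence of the first two moments. The estimator uses $O(b^{-s})$ counters in (I) and (II), and $O(m)$ counters in (III).

To state optimality, we allow arbitrary procedures. A *one-pass estimator with $M$ bits* has a fixed initial state $S_0$ and states $S_1,\dots,S_n$, each taking at most $2^M$ values. The state $S_i$ is any measurable function of $n$, $i$, $S_{i-1}$, $X_i$ and fresh random numbers. The estimate $\tilde\theta$ is a function of $S_n$. Only the memory kept between observations is counted.

**Theorem 4.2**

Assume (A2), and let $h\asymp n^{-1/(2\nu+s)}$. Define
$$M_n^*=\begin{cases}h^{-\nu(q+1)/(\nu+1)},&\text{in (III) with }q<\nu,\\ h^{-s}\log n,&\text{in all other cases.}\end{cases}$$

(a) One-pass estimators with $M_n$ bits satisfying
$$\sup_{f\in\mathcal F}N\,E\|\tilde\theta-\hat\theta_{\rm ORD}\|^2\to0\tag{5}$$
exist if and only if $M_n/M_n^*\to\infty$. They can then be chosen to satisfy (4) as well, for every $f$ covered by Theorem 4.1.

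(b) In (III), the minimax order of risk,
$$\sup_{f\in\mathcal F}E\|\tilde\theta-\theta\|^2=O(N^{-1}),\tag{6}$$
is attained with $O(M_n^*)$ bits. Every sequence of one-pass estimators satisfying (6) has $\liminf M_n/M_n^*>0$.

*Remark 4.1*

For $\nu=2$, the bias and variance in (4) are those of equations (1)–(6) in [1], with their binning factor $w_r$ equal to 1. We impose smoothness directly on the functions that enter these formulas. The bandwidth conditions of [1] imply (A3), for some $\delta$, whenever $s<d$, and hence always for quantiles. For $s=d$, (A3) is slightly stronger than their condition $nh^d\to\infty$. Table I compares the storage requirements.

Table I. Storage for conditional quantiles with $\nu=2$ and $h\asymp n^{-1/(q+4)}$. Each entry is to be multiplied by a factor tending to infinity arbitrarily slowly.

| | $q=1$ | $q=2$ | $q\ge3$ |
|---|---|---|---|
| Cells, $b=o(h^2)$ as in [1] | $n^{4/5}$ | $n$ | $n^{2(q+1)/(q+4)}$ |
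| Cells, $b=o(h)$ as in [2, 3] | $n^{2/5}$ | $n^{1/2}$ | $n^{(q+1)/(q+4)}$ |
| Counters, Theorem 4.1 | $n^{4/15}$ | $n^{1/3}\log n$ | $n^{q/(q+4)}$ |
| Bits, necessary and sufficient for (5) | $n^{4/15}$ | $n^{1/3}\log n$ | $n^{q/(q+4)}\log n$ |

*Remark 4.2*

In (I) and (II), the sufficient order of memory is essentially that of [2, 3], and the contribution is its necessity. In (III), part (b) shows that the threshold is not peculiar to kernel estimators: with memory $o(M_n^*)$, no one-pass method attains even their rate over $\mathcal F$.

## 5. PROOFS

Bounds in Lemmas 5.1–5.4 are uniform in $f\in\mathcal F$, $x$, $p$ and $y\in[h,1-h]$, except where Hölder continuity is invoked. An event is *negligible* if its probability is $O(n^{-a})$ for every $a$. We write $o_2(a_n)$ for a variable whose root mean square is $o(a_n)$. Note that $J\asymp\log n$. The compact version is considered only under the conditions of Theorem 4.2, where $h^{2\nu}\asymp N^{-1}$.

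### 5.1. Bias and variance

Put $\Pi=\sum_{(l,j)\in\Lambda_J}\Delta_l\Gamma_j$ and $\mathcal E(u,y)=\int_0^y(g-\Pi g)(u,t)\,dt$.

**Lemma 5.1**

We have
$$\sum_{l,j}4^{\nu\max(l,j)}\|\Delta_l\Gamma_jg\|^2\le C,\tag{7}$$
$$\|\mathcal E\|\le Cb^\nu,\qquad\|\mathcal E\|_\infty\le CJb^\nu,\qquad\|g-\Pi g\|_\infty\le Cb.$$
Under the Hölder condition of Theorem 4.1, $\|\mathcal E\|_\infty=o(b^\nu)$.

*Proof.* Let $w$ belong to the Sobolev space $W^{r,2}$ of a unit cube, where $1\le r\le\nu$. Extend it to the whole space with comparable norm, and split its Fourier transform $\hat w$ at $|\omega|=2^l$. Apply the Bramble–Hilbert polynomial approximation bound to the low frequencies, and $\|I-P_l\|\le1$ to the rest. This gives
$$\|(I-P_l)w\|^2\le C\int\min(1,2^{-l}|\omega|)^{2\nu+2}|\hat w(\omega)|^2d\omega .$$
Multiplying by $4^{rl}$ and summing yields
$$\sum_l4^{rl}\|\Delta_lw\|^2\le C\|w\|_{W^{r,2}}^2.\tag{8}$$
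Applying (8) with $r=\nu$, separately in $u$ and in $t$, proves (7).

For $w_1,w_2\in L^2[0,1]$, we have $\langle w_1,\int_0^\cdot w_2\rangle=\langle\int_\cdot^1w_1,w_2\rangle$. Cauchy–Schwarz and (8) with $r=1$ therefore give $\|\int_0^\cdot w_2\|^2\le C\sum_j4^{-j}\|\Gamma_jw_2\|^2$. Hence
$$\|\mathcal E\|^2\le C\sum_{(l,j)\notin\Lambda_J}4^{-j}\|\Delta_l\Gamma_jg\|^2\le Cb^{2\nu},$$
by (7) and the inequality $4^{-j}\le b^{2\nu}4^{\nu\max(l,j)}$ outside $\Lambda_J$.

The projections are uniformly bounded on $L^\infty$, so Taylor's theorem gives $\|\Delta_l\Gamma_jg\|_\infty\le C2^{-\nu\max(l,j)}$. Outside $\Lambda_J$ we have $\max(l,j)>2J/3$. Summation gives $\|g-\Pi g\|_\infty\le CJb^{4/3}\le Cb$.

Integration over $[0,y]$ gains a factor $C2^{-j}$, because for $j\ge1$ complete support intervals contribute zero. At most $a+1$ pairs satisfy $j+\nu\max(l,j)=a$. Thus $\|\mathcal E\|_\infty\le C\sum_{a>\nu J}(a+1)2^{-a}\le CJb^\nu$. A Hölder exponent $\alpha\in(0,1]$ supplies the further factor $2^{-\alpha\max(l,j)}\le b^{2\alpha/3}$. ∎

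**Lemma 5.2**

The difference $\hat f_{\rm MUL,s}(x)-\hat f_{\rm ORD,s}(x)$ has mean $O(b^\nu)$ and variance at most $C/(LN)$. For $\hat G=\hat G_{\rm MUL}$ or $\hat G_{\rm CMP}$,
$$E\{\hat G(y)-\hat G_{\rm ORD}(y)\}=-\iint K_x(u)K_y(t)\mathcal E(u,t)\,du\,dt+O(b^\nu),\tag{9}$$
$$\mathrm{Var}\{\hat G(y)-\hat G_{\rm ORD}(y)\}\le C/(LN).\tag{10}$$

*Proof.* The projections are self-adjoint, and $\|(I-P_J)w\|_\infty\le Cb^\nu$ for $w=f_s$ and $w=H(\cdot,0)$. Also, $\bar K_y(t)$ equals 1 for $t<0$ and 0 for $t>1$. These facts give the statements about means. The two changes in the compact version preserve expectations.

For the variances we use
$$\|(I-P_l)K_x\|^2\le Ch^{-s}\,2^{-l}/h,\qquad\|\Gamma_j\bar K_y\|^2\le C2^{-j}.\tag{11}$$
The first bound is trivial if $2^{-l}\ge h$. Otherwise, the cells meeting the boundary of the support of $K_x$ have total volume at most $Ch^{s-1}2^{-l}$, and on every other cell the oscillation of $K_x$ is at most $Ch^{-s-1}2^{-l}$. The second bound holds for an indicator $1_{[0,y']}$, which has boundedly many non-zero coefficients at level $j$, each $O(2^{-j/2})$. It extends to the signed mixture $\bar K_y$.

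Since the densities are bounded, (11) with $l=J$ handles the density estimator and the first term of (3). The second term of (3), minus its ordinary counterpart, has variance at most
$$\frac An\|(I-\Pi)(K_x\otimes\bar K_y)\|^2
\le\frac CN\Big(\sum_{j\le j^*}2^{-j}\frac{2^{j/\nu}}L+2^{-j^*}\Big)\le\frac C{LN}.$$

In the compact version, before rounding, the second term is
$$n^{-1}\sum_i\sum_{j\le j^*}\ \sum_{\psi\text{ of level }j}w_{i\psi}\langle\bar K_y,\psi\rangle\,\psi(Y_i)\,(P_{l_j}K_x)(U_i),\tag{12}$$
where $w_{i\psi}=n1(i\in I_\psi)/|I_\psi|$. The multilevel version has all weights equal to 1. The quantity $n^{-1}\sum_i(w_{i\psi}-1)^2$ is zero if $r_j=1$, and is at most $2r_j$ otherwise. By independence and the orthogonality of the $\psi$, the difference between the two versions has variance at most
$$\frac CN\sum_{j:r_j>1}r_j2^{-j}\le\frac C{LN}\sum_j2^{-j/(2\nu)}\le\frac C{LN}.$$

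Let $R(y)$ be the contribution of rounding. The rounding errors are conditionally independent and centred, and $\|P_lK_x\|^2\le C2^{ql}$ because $\int|K_x|\le C$. Therefore
$$ER(y)^2\le C\sum_{j\le j^*}4^j\eta^2\,2^{ql_j}2^{-j}\le C\eta^2m=Cb^{2\nu}\le C/(LN).\qquad∎$$

**Lemma 5.3**

Each of the ordinary, multilevel and compact estimators satisfies $\hat\theta=\theta_n+\Xi+o_2(N^{-1/2})$ with non-random $\theta_n$. In terms of its own $\hat f$ or $\hat G$,
$$\begin{aligned}
&\text{(I)}&\theta_n&=E\hat f_q,&\Xi&=\hat f_q-E\hat f_q,\\
&\text{(II)}&\theta_n&=E\hat f_s/E\hat f_q,&\Xi&=(\hat f_s-E\hat f_s)/f_q,\\
&\text{(III)}&\theta_n&=\zeta-\frac{E\hat G(\zeta)}{g(x,\zeta)}+o(h^\nu),\qquad&\Xi&=-\frac{\hat G(\zeta)-E\hat G(\zeta)}{g(x,\zeta)}.
\end{aligned}$$

*Proof.* Case (I) is an identity. In (II) and (III) the estimates are bounded by $n$, so negligible events may be discarded. In (II), Bernstein's inequality puts the numerator and denominator within $N^{-1/3}$ of their means, outside a negligible event. Expand the ratio and use $\mathrm{Var}(\hat f_q)\le C/(nh^q)=o(N^{-1})$.

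In (III), write $\bar G=E\hat G$ and $Z=\hat G-\bar G$. Taylor's theorem, (3), (9) and Lemma 5.1 give
$$\bar G(\zeta)=O(Jh^\nu),\qquad\bar G'(y)=g(x,y)+O(h).$$
So $\bar G$ has a unique zero $\theta_n$ in $[h,1-h]$. The mean value theorem gives its stated expansion, with remainder $O\{Jh^\nu(h+Jh^\nu)\}=o(h^\nu)$.

Put $\epsilon_n=(h^\nu+N^{-1/2})\log^4n$. We claim that, outside a negligible event,
$$\sup_y|Z(y)|\le CN^{-1/2}\log^3n,\qquad\sup_{|y-\zeta|\le\epsilon_n}|Z(y)-Z(\zeta)|\le \frac{CN^{-1/2}}{\log n}.\tag{13}$$
Apart from $R$, the variable $Z(y)$ is a sum of independent centred terms bounded by $CN^{-1}\log^2n$. Indeed, (12) has $O(\log n)$ levels, and its weights are $O(\log n)$. By orthogonality, this sum has variance at most $CN^{-1}\log^2n$. Since $\|\bar K_y-\bar K_{y'}\|^2\le C|y-y'|$, its increments have variance at most $C|y-y'|N^{-1}\log^2n$. Its Lipschitz constant in $y$ is bounded by a power of $n$, and $\epsilon_n\le n^{-c}$. Bernstein's inequality on a grid of polynomial size now gives (13) for this sum.

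The component at levels $(l,j)$ of the rounding error in $\hat g$ is bounded by $C2^j\eta\,2^{(ql+j)/2}\le C2^jb^\nu$. Summing as in Lemma 5.1 gives $|R|\le CJ^2b^\nu$ and $|R'|\le CJb$. As $h^\nu\asymp N^{-1/2}$ in the compact version, $R$ also obeys (13).

On the event (13), the continuous function $\hat G$ has a zero, and all its zeros lie within $\epsilon_n$ of $\zeta$. Thus
$$0=\{g(x,\zeta)+o(1)\}(\hat\theta-\theta_n)+Z(\zeta)+O(N^{-1/2}/\log n),$$
with non-random bounds on both remainders. Finally, $EZ(\zeta)^2\le C/N$, directly for the ordinary estimator and by (10) for the others. ∎

*Proof of Theorem 4.1.* For the ordinary estimator, Taylor's theorem and (A2) give $E\hat f_{\rm ORD,s}=f_s+h^\nu\mathcal Bf_s+o(h^\nu)$, the same expansion for $f_q$, and
$$E\hat G_{\rm ORD}(\zeta)=h^\nu\{\mathcal BH(x,\zeta)-p\,\mathcal Bf_q(x)\}+o(h^\nu).$$
Its centring in Lemma 5.3 is therefore $\theta+h^\nu B+o(h^\nu)$.

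A change of variables gives $N\,\mathrm{Var}(\Xi)\to\kappa_S^sv$. In (III) this uses that $\bar K_\zeta(Y_i)$ is bounded and equals $1(Y_i\le\zeta)$ unless $|Y_i-\zeta|\le h$. The independent summands of $\sqrt N\,\Xi$ are $O(N^{-1/2})$, so Lindeberg's theorem applies.

By Lemmas 5.1 and 5.2, when $L\to\infty$, passing to the multilevel estimator changes $\theta_n$ by $o(h^\nu)$ and $\Xi$ by $o_2(N^{-1/2})$. This proves (4). The same argument covers the compact version. The counters were counted in Sections 2.2 and 3. ∎

### 5.2. Sufficiency in Theorem 4.2

Round every summand entering a counter to a multiple of $n^{-C}$, for a large fixed $C$. Each counter then occupies $O(\log n)$ bits. Before archiving, the functions $\hat f$, $\hat G$ and $\hat G'$ change by at most $1/n$, which affects none of the conclusions above.

**Lemma 5.4**

For $q\le\nu$, the compact version uses at most $C(Lb^{-q}\log n+m)$ bits, outside a negligible event.

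*Proof.* Level $j$ has at least $2^j\ge r_j$ functions $\psi$. So the number of counters in use at any time is at most
$$Cb^{-q}+2\sum_j\frac{m_j}{r_j}\le CLb^{-q}\sum_j2^{j\{1/(2\nu)-q/\nu\}}+\frac{2m}{\log n}.$$
These occupy at most $C(Lb^{-q}\log n+m)$ bits. It remains to bound the archive.

Put $c_{\phi\psi}=\langle g,\phi\psi\rangle$. Each unrounded coefficient averages at least $cn/\log n$ variables, which have second moment at most $A$ and size at most $C\sqrt m$. Also $m\le n^{1-c}$. By Bernstein's inequality, outside a negligible event, all unrounded coefficients are within $n^{-1/2}\log^2n$ of the $c_{\phi\psi}$.

Set $z_{\phi\psi}=c_{\phi\psi}/(2^j\eta)$ and
$$\Theta=\eta^{-1}n^{-1/2}\log^2n\le(mb^q)^{1/2}(\log n)^C.$$
The archive then has length at most
$$Cm+2\sum_{\phi,\psi}\log_2(1+|z_{\phi\psi}|)+2\sum_jm_j\log_2(1+2^{-j}\Theta).\tag{14}$$

Call $e=\nu J-j-\nu\max(l,j)\ge0$ the depth of a coefficient. The coefficients of depth at least $\nu a$ are those of $\Lambda_{J-a}$, and by (2) they number at most $C2^{-a}m$. Hence the depths sum to at most $Cm$. Moreover,
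$$\log_2(1+|z_{\phi\psi}|)\le e+1+(2^{-e}z_{\phi\psi})^2=e+1+m\,4^{\nu\max(l,j)}c_{\phi\psi}^2.$$
By (7), the first sum in (14) is $O(m)$.

If $q<\nu$, the second sum is at most $Cb^{-q}\Theta\le(mb^{-q})^{1/2}(\log n)^C=o(m)$. If $q=\nu$, then $\Theta\le(\log n)^C$, and the second sum is $O\{b^{-q}(\log\log n)^2\}=o(m)$. ∎

Use the compact version in (III) with $q\le\nu$, returning 0 if the bound of Lemma 5.4 is exceeded. Use the multilevel version otherwise. In all cases the memory is at most $CL^{s+1}M_n^*$.

In (III), evaluate the integral in (9) at $y=\zeta_p(x)$, square it and integrate over $(x,p)$. Since $dp=(g/f_q)\,dy\le A^2dy$, Young's convolution inequality bounds the result by $C\|\mathcal E\|^2\le Cb^{2\nu}$. Lemmas 5.2 and 5.3 therefore give, in all three problems,
$$\sup_{f\in\mathcal F}N\,E\|\tilde\theta-\hat\theta_{\rm ORD}\|^2\le C/L+o(1).$$
If $M_n/M_n^*\to\infty$, let $L\to\infty$ slowly enough to respect the budget. This gives (5), and (4) was proved above. The ordinary estimator has risk $O(N^{-1})$ by Lemma 5.3, so a bounded $L$ gives (6) with $O(M_n^*)$ bits. ∎

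### 5.3. Necessity of $h^{-s}\log n$ bits

We use Theorem 1.1 of Zhai [16]. Suppose $n_1$ independent and identically distributed centred vectors in $\mathbb R^{m'}$ have norm at most $\beta$. Then their sum divided by $\sqrt{n_1}$ can be coupled with a centred normal vector of the same covariance, with mean square distance at most $25m'\beta^2(1+\log n_1)^2/n_1$.

The next proof uses the information sum of [7]. A telescoping argument that freezes the final state also appears in [8].

**Lemma 5.5**

Fix $\alpha\in(0,1)$. Let $\xi(X_1)\in\mathbb R^{m'}$ have mean zero and covariance at most $2I$, with $|\xi|^2\le n^{1-\alpha}$. For large $n$, every one-pass procedure with $M$ bits satisfies
$$E\Big|E\Big\{n^{-1/2}\sum_i\xi(X_i)\,\Big|\,S_n\Big\}\Big|^2\le C_\alpha\Big(\frac M{\log n}+m'n^{-\alpha/4}\Big).$$

*Proof.* Cut the stream into $n_2=\lceil n/n_1\rceil$ blocks of length $n_1=\lceil n^{1-\alpha/2}\rceil$. Complete the last block with observations that the procedure ignores; these contribute zero to the conditional expectation. Independently for each block $t$, couple its normalized sum with a normal vector $\gamma_t$. The coupling errors are independent and centred, with mean square at most $C_\alpha m'n^{-\alpha/4}$. It therefore suffices to prove
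$$V/n_2\le 8M/\log_2n_2,\qquad\text{where } V=E|\Psi|^2,\quad\Psi=E\Big(\sum_t\gamma_t\,\Big|\,S_n\Big).$$

Let $\mathcal D_t$ consist of the data and random numbers of block $t$, together with $\gamma_t$. Let $T_t$ be the state after that block. The martingale $\Psi_t=E(\Psi\mid\mathcal D_1,\dots,\mathcal D_t)$ is a function of $T_t$. For $t>n_2$, put $T_t=S_n$ and $\Psi_t=\Psi$.

For $1\le t,\tau\le n_2$, put $u=t+\tau-1$ and $\lambda=(\Psi_u-\Psi_{t-1})/(2\tau)$. Under the product of the laws of $\mathcal D_t$ and $(T_{t-1},T_u)$, the variable $\exp(\langle\lambda,\gamma_t\rangle-|\lambda|^2)$ has mean at most 1. Also, $\mathcal D_t$ is independent of $T_{t-1}$. The variational inequality for relative entropy thus gives
$$E\langle\lambda,\gamma_t\rangle-E|\lambda|^2\le I(\mathcal D_t;T_u\mid T_{t-1})=\mathrm{Ent}(T_u\mid T_{t-1})-\mathrm{Ent}(T_u\mid T_t).\tag{15}$$
Here $I$ and Ent denote mutual information and Shannon entropy, and the equality follows from the Markov property.

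We have $E\langle\Psi_u-\Psi_{t-1},\gamma_t\rangle=E\langle\Psi,\gamma_t\rangle$, and these terms sum over $t$ to $V$. Orthogonality of martingale increments gives $\sum_tE|\Psi_{t+\tau-1}-\Psi_{t-1}|^2\le\tau V$. So the left side of (15), summed over $t$, is at least $V/(4\tau)$.

For each fixed $u<2n_2$, the right sides of (15) telescope to at most $M\log2$. Summing over $\tau$ gives $(V/4)\log n_2\le2n_2M\log2$, as required. ∎

*Necessity in (a) when $M_n^*=h^{-s}\log n$.* Assume (5), and take $f$ uniform on $[0,1]^d$. In (III), choose for each $n$ a level $p$ at which the discrepancy in (5), integrated over $x$ only, is at most its average over $p$. Put $W_i=p-1(Y_i\le p)$ in (III), and $W_i=1$ otherwise. By Lemma 5.3,
$$\tilde\theta(x)-\theta_n(x)=n^{-1}\sum_i\{K_x(U_i)W_i-EK_x(U_i)W_i\}\tag{16}$$
up to a remainder with integrated mean square $o(N^{-1})$.

Let $\mathbf K$ be the product kernel with unit bandwidth. Convolution with $\mathbf K$ is injective on $L^2(\mathbb R^s)$, because its Fourier transform is analytic and not identically zero. For any fixed $r$, we can thus choose $w_1,\dots,w_r\in L^2([0,1]^s)$ with zero integrals such that the functions $\mathbf K*w_a$ are orthonormal. These functions are bounded and supported in $[-1,2]^s$.

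Place at least $ch^{-s}$ disjoint cubes $Q=x_Q+h[-1,2]^s$ in $D$, and set
$$w_{aQ}(x)=h^{-s/2}w_a\{(x-x_Q)/h\},\qquad \xi_{aQ}(X_i)=W_i\int w_{aQ}(x)K_x(U_i)\,dx .$$
The vector $\xi$ has dimension $m'\ge crh^{-s}$, mean zero and covariance $\sigma^2I$, where $p_0(1-p_0)\le\sigma^2\le1$. Since $|\xi|^2\le C_rh^{-s}$, Lemma 5.5 applies with an $\alpha$ independent of $r$.

The vector with entries $\sqrt n\langle\tilde\theta-\theta_n,w_{aQ}\rangle$ is a function of $S_n$. By (16), it approximates $n^{-1/2}\sum_i\xi(X_i)$ with mean square error $o(h^{-s})$. The conditional expectation given $S_n$ does at least as well, so its mean square is at least $\sigma^2m'-o(h^{-s})$. Lemma 5.5 yields $M_n\ge crh^{-s}\log n$ for large $n$, with $c$ independent of $r$. As $r$ is arbitrary, $M_n/M_n^*\to\infty$. ∎

*Necessity in (b) when $q\ge\nu$.* Suppose that $M_n=o(h^{-q}\log n)$ along a subsequence. Fix $\tau>0$ and put $\rho=\tau h$. Let $\varphi_1,\dots,\varphi_{m'}$, with $m'\asymp\rho^{-q}$, be copies of a smooth bump, rescaled to disjoint cubes of side $\rho$ in $D$ and normalized in $L^2$. Let $\chi$ be smooth, zero near 0 and 1, and equal to 1 on $[p_0/2,1-p_0/2]$. On the unit cube, set
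$$g_\beta(u,t)=1+\chi'(t)\sum_a\beta_a\varphi_a(u),\qquad|\beta_a|\le\beta_0=\varepsilon\rho^{\nu+q/2}.$$
Any further coordinates are independent and uniform. For small fixed $\varepsilon$ and large $n$, these densities belong to $\mathcal F$, and $\zeta_p(x)=p-\sum_a\beta_a\varphi_a(x)$. By averaging over $p$ and projecting, $\tilde\theta$ yields an estimator with $|\tilde\beta-\beta|^2\le C\|\tilde\theta-\theta\|^2$.

The score of one observation has entries $\varphi_a(U)\chi'(Y)/g_\beta(U,Y)$. After division by a constant, it satisfies the conditions of Lemma 5.5. The score of $S_n$ is the conditional expectation of the sample score. Hence the Fisher information $\mathcal I(\beta)$ of $S_n$ has trace $o(nh^{-q})$, uniformly in $\beta$.

Give the $\beta_a$ independent priors with density $\beta_0^{-1}\cos^2\{\pi\beta_a/(2\beta_0)\}$. The van Trees inequality [17] states that the Bayes risk satisfies
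$$E|\tilde\beta-\beta|^2\ge\frac{m'^2}{\sup_\beta\mathrm{tr}\,\mathcal I(\beta)+\pi^2m'/\beta_0^2}.$$
For fixed $\tau$, the last term in the denominator has exact order $nh^{-q}$. So the risk is eventually at least $cm'\beta_0^2\ge c\tau^{2\nu}N^{-1}$, with $c$ independent of $\tau$. Taking $\tau$ large contradicts (6).

For the full sample the trace is at most $Cnm'$. The same inequality with $\tau=1$ then confirms that $N^{-1}$ is the minimax order. ∎

### 5.4. Necessity for quantiles when $q<\nu$

Fix $\tau>0$ and put $\rho=\tau h^{\nu/(\nu+1)}$. Take non-zero smooth functions $\varphi$ and $\chi$ supported in $(0,1)^q$ and $(0,1)$. Let $(a,a')$ index the grid cubes of side $\rho$ contained in $D\times[p_0,1-p_0]$. For a binary array $\sigma$, define
$$\vartheta_\sigma(u,y)=\varepsilon\rho^{\nu+1}\sum_{a,a'}\sigma_{aa'}\,\varphi(u/\rho-a)\,\chi(y/\rho-a').$$
For small fixed $\varepsilon$ and large $n$, the density $g=1+\partial_y\vartheta_\sigma$ on the unit cube gives a member of $\mathcal F$. It has $f_q=1$ and $H=y+\vartheta_\sigma$, and so
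$$\zeta_p(x)=p-\vartheta_\sigma(x,p)+O(\rho^{2\nu+1}).\tag{17}$$

The Varshamov–Gilbert bound [18] states that $\{0,1\}^{m'}$, $m'\ge8$, contains at least $2^{m'/8}$ points at mutual Hamming distance at least $m'/8$. Hence at least $2^{c_1\rho^{-q-1}}$ of the $\vartheta_\sigma$ have mutual squared distance at least $c_2\rho^{2\nu+2}$. The constants do not depend on $\tau$.

Suppose that a function of $S_n$ estimates each of these with risk at most $c_2\rho^{2\nu+2}/8$. By Markov's inequality, the nearest candidate is the true one with probability at least $1/2$. Every candidate is therefore selected by some value of $S_n$, and
$$M_n\ge c_1\rho^{-q-1}=c_1\tau^{-q-1}M_n^*.\tag{18}$$

*Part (b).* Under (6), equation (17) shows that $p-\tilde\theta$ estimates $\vartheta_\sigma$ with risk at most $Ch^{2\nu}$ for large $n$, where $C$ does not depend on $\tau$. Since $\rho^{2\nu+2}=\tau^{2\nu+2}h^{2\nu}$, inequality (18) holds for a sufficiently large fixed $\tau$.

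*Part (a).* Under (5), we can remove the noise of the ordinary estimator, because it varies on a finer scale in $x$ than $\vartheta_\sigma$ does. For each $p$, let $\mathcal P$ be the orthogonal projection in $x$ onto the span of the $O(\rho^{-q})$ bumps $\varphi(x/\rho-a)$. It leaves $\vartheta_\sigma$ unchanged.

The $\nu$th derivatives of $H$ are $O(\rho)$, so $E\hat G_{\rm ORD}(\zeta)=O(\rho h^\nu)$. Let $\Xi$ be the term of Lemma 5.3 for the ordinary estimator. That lemma, (5) and (17) give
$$E\|p-\tilde\theta-\vartheta_\sigma+\Xi\|^2=o(h^{2\nu}),$$
uniformly in $\sigma$.

For a normalized bump $w$ and a fixed $p$, the coefficient $\langle\Xi,w\rangle$ is a centred average of independent variables bounded in absolute value by $C\int|w(x)K_x(U_i)|\,dx$. Young's inequality shows that its variance is at most $C/n$. Since $\rho/h\to\infty$,
$$E\|\mathcal P\Xi\|^2\le C\rho^{-q}/n=o(h^{2\nu}).$$
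Thus $\mathcal P(p-\tilde\theta)$ estimates $\vartheta_\sigma$ with risk $o(h^{2\nu})$. Inequality (18) now holds eventually for every fixed $\tau>0$. Letting $\tau\to0$ gives $M_n/M_n^*\to\infty$, which completes the proof of Theorem 4.2. ∎

## 6. CONCLUSION

The bias and variance formulas of Cheng, Chu and Lin remain valid for a summary much smaller than their histogram. The saving for conditional quantiles comes from recording fine detail in the response only on coarse covariate cells. Over the classes considered, and at bandwidths of optimal order, no one-pass procedure reproduces the ordinary estimators under a weaker condition on memory. The response adds nothing to the order of memory exactly when the number of covariates is at least the degree of smoothness. These results are asymptotic; we have not studied the constants or the finite-sample performance.
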